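\documentclass[11pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bM}{\overline{\mathcal{M}}_{\theta,n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tsi}{\theta^{\star(i)}}
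\newcommand{\thi}{\widehat{\theta}^{(i)}}
\newcommand{\tti}{\widetilde{\theta}^{(i)}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the parameter guarantee for counterfactual inference with\\ unobserved confounding: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Dwivedi, Shah, and Wornell estimate a shared interaction matrix and $n$ unit-level external fields from one $p$-dimensional sample per unit. We give a short, self-contained analysis of their estimator, in which one change of variables replaces the logarithmic Sobolev inequality, Dobrushin's condition, and the conditioning argument. Their main theorem cannot be proved exactly as printed: it rests on a miscomputed covering number, and we give counterexamples to both of its assertions. With that covering number corrected, we prove both assertions, from fewer samples and without the eigenvalue assumption. Our bound also applies to arbitrarily heterogeneous units. When the interaction matrix is constrained to have bounded degree, it yields the unit-level guarantee with the printed radius and sample size.
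\end{abstract}

\section{Introduction}
This paper concerns learning $n$ related distributions from one sample of each. For instance, a clinic may hold a single record of covariates, treatments, and outcomes for each patient, while unrecorded traits of the patient influence all three. \citet{SDSW} model the record of unit $i$ by a pairwise exponential family. Its interaction matrix $\Ts$ is common to all units, and its external field $\tsi$ absorbs the unrecorded traits. Counterfactual inference then reduces to parameter estimation, and their main result (their Theorem~1, restated below as Claim~\ref{claim}) bounds the errors of a pooled estimator. Its proof occupies five appendices. It passes through a reverse Pinsker inequality, contraction of the Gibbs sampler, tensorization of entropy, a logarithmic Sobolev inequality, second-order tail bounds, and a decomposition into weakly dependent subsets.

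We show that elementary calculus and a union bound are enough. One qualification is needed at the outset: \emph{we do not prove the theorem as printed, because it is false as printed.} We prove a general bound that contains its corrected form, and we show that a correction is unavoidable.

\paragraph{Summary of contributions}
\begin{enumerate}
\itemsep0em
\item We bound the population-level and unit-level errors of the same estimator, assuming only bounded parameters (Theorem~\ref{thm}). Both bounds follow from one exponential inequality (Proposition~\ref{key}), which we prove from first principles.
\item We deduce both assertions of the original theorem, with the covering number that its proof requires (Corollary~\ref{cor1}). The factor $\varepsilon^{-4}$ in the sample size improves to $\varepsilon^{-2}$. For bounded degree, we deduce the unit-level assertion with no change to its entropy terms (Corollary~\ref{cor2}).
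\item We show that the printed population-level assertion fails for every estimator, and that the printed unit-level assertion fails for the pooled one (Example~\ref{ex} and Proposition~\ref{neg}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:setup} recalls the model and the printed guarantee. The results are in Section~\ref{sec:main}, the idea of the proof in Section~\ref{sec:sketch}, and closing remarks in Section~\ref{sec:disc}. Appendices~\ref{app:thm} and~\ref{app:key} contain the whole proof of the positive results. Appendix~\ref{app:neg} contains the remaining counterexamples.

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$, and let $\one$ be the all-ones vector. For a matrix $M$ with rows $M_t$, put $\|M\|_\infty=\max_t\|M_t\|_1$ and $\|M\|_{2,\infty}=\max_t\|M_t\|_2$. The norms $\|M\|_1$ and $\|M\|_{\max}$ are entrywise. We often use $\op{M}^2\le\|M\|_\infty\|M^\top\|_\infty$. The letter $C$ denotes a constant of the form $ce^{c'\beta}\ge1$ that may change between appearances, where $c,c'$ depend only on the parameters $\alpha$ and $x_{\max}$ introduced below.

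\section{Background and related work}\label{sec:related}
The argument draws on three lines of work.

\paragraph{Exponential family learning}
The loss of \citet{SDSW} is a pooled form of interaction screening \citep{VMLC,SSW}. The screening property that we use, that dividing the density by its local factor removes the dependence on one coordinate, comes from these works. Single-sample bounds in terms of metric entropy are due to \citet{DDDK} for Ising models. We keep their plan of a pointwise loss gap followed by a covering argument, and their idea of comparing the gradient with the random curvature. They obtain the gap, and an Ising analog of our Lemma~\ref{var}, by conditioning into Dobrushin's regime. Recent related work includes \citet{DKY} and, under Dobrushin's condition, \citet{PDS}. We know of no other proof or correction of the theorem considered here.

\paragraph{Concentration without weak dependence}
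Exchangeable pairs \citep{Chatterjee} give sub-Gaussian tails for conditionally centered linear statistics at any temperature; see \citet[Lemma~8 of the arXiv version]{KDDGD}. This is the closest earlier shortcut, and it concerns perturbations of the field alone. We use a change of variables, which handles the field and the matrix together. Estimating a Laplace transform by a substitution $x\mapsto x+V(x)$ is the transport method for log-gases \citep{LS,BLS}, and its Gaussian counterpart goes back to \citet{Ramer}. Passing from an exponential moment of the excess loss to an error bound is also standard \citep{Zhang}. Our contribution is a choice of $V$ that makes these devices work for the screening loss.

\paragraph{Incidental parameters}
Fitting one nuisance parameter per unit can bias the estimate of a shared parameter \citep{NS}, and a group effect can be confused with interaction inside the group \citep{Manski}. Our counterexamples are instances of these phenomena. One of them uses the Hubbard--Stratonovich identity \citep{Hubbard}.

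\section{Problem formulation and algorithm}\label{sec:setup}
We recall only the estimation problem; its causal interpretation is in \citet[Section~3]{SDSW}.

\subsection{Exponential family model}
Let $p\ge2$. Given the unobserved covariates, the samples $x^{(1)},\dots,x^{(n)}\in[-x_{\max},x_{\max}]^p$ are independent, and $x^{(i)}$ has density $f(\cdot\,;\tsi,\Ts)$, where
\[
f(x;\theta,\Theta)\propto\exp\big(\theta^\top x+x^\top\Theta x\big).
\]
Our upper bounds hold for every fixed choice of the fields $\tsi$, and hence also for random fields.

\begin{assumption}[Bounded parameters]\label{ass}
We have $\tsi\in\Lambda_\theta$ for all $i$ and $\Ts\in\Lambda_\Theta$, for known compact sets
\[
\Lambda_\theta\subseteq[-\alpha,\alpha]^p,\qquad
\Lambda_\Theta\subseteq\Lambda_\Theta^{\mathrm{all}}=\{\Theta=\Theta^\top:\ \|\Theta\|_{\max}\le\alpha,\ \|\Theta\|_\infty\le\beta\}.
\]
\end{assumption}

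\citet{SDSW} take $\Lambda_\Theta=\Lambda_\Theta^{\mathrm{all}}$. Their $\Lambda_\theta$ is the cube or, in their examples, the points of the cube that are (sparse) combinations of known vectors. They also make an \emph{eigenvalue assumption}: for every $t$ and every value of the unobserved covariates, the second-moment matrix of $(x_t,\,2x_tx_{-t},\,x_t^2-x_{\max}^2/3)$ has all eigenvalues at least $\lambda_{\min}>0$.

\subsection{The pooled estimator}
Define
\[
h_t(\theta,\Theta;x)=\Big(\theta_t+2\sum_{v\ne t}\Theta_{tv}x_v\Big)x_t+\Theta_{tt}\Big(x_t^2-\frac{x_{\max}^2}{3}\Big),
\qquad
\ell(\theta,\Theta;x)=\sum_{t\in[p]}e^{-h_t(\theta,\Theta;x)}.
\]
The estimate $(\widehat\theta^{(1)},\dots,\widehat\theta^{(n)},\Th)$ is any minimizer of $\cL=\frac1n\sum_i\ell(\theta^{(i)},\Theta;x^{(i)})$ over $\Lambda_\theta^n\times\Lambda_\Theta$. For a matrix $\Tt$, we call any
\[
\tti\in\argmin_{\theta\in\Lambda_\theta}\ell(\theta,\Tt;x^{(i)})
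\]
a \emph{fit of unit $i$ given $\Tt$}. In particular, $\thi$ is a fit given $\Th$.

\subsection{The printed guarantee}
\begin{definition}[Metric entropies]
Let $\cC(\mathcal V,\eta)$ be the least number of closed $\ell_1$ balls of radius $\eta$, centered in $\mathcal V$, that cover $\mathcal V$. Put
\[
\cM_\theta(\eta)=\log\cC(\Lambda_\theta,\eta),\qquad
\cM_{\theta,n}(\eta)=n\cM_\theta(n\eta),\qquad
\bM(\eta)=\log\cC(\Lambda_\theta^n,n\eta).
\]
Let $\gamma$ be the supremum of $\|\theta-\theta'\|_1/\|\theta-\theta'\|_2$ over distinct $\theta,\theta'\in\Lambda_\theta$, with $\gamma=1$ for a singleton.
\end{definition}

In the next statement only, $C$ may also depend on the lower bound $\lambda_{\min}$. We read its explicit logarithms as being at least $1$.

\begin{claim}[Theorem 1 of \citealp{SDSW}, as printed]\label{claim}
Suppose Assumption~\ref{ass} and the eigenvalue assumption hold. For $\varepsilon>0$ and $\delta\in(0,1)$, let
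\[
R=\max\Big\{C\sqrt{\log\tfrac{n\log p}{\delta}+\cM_\theta(1/C)},\ \varepsilon\gamma\Big\}.
\]
With probability at least $1-\delta$,
\begin{align}
\|\Th-\Ts\|_{2,\infty}&\le\varepsilon&&\text{if } n\ge\frac{Cp^2}{\varepsilon^4}\Big(p\log\frac{p}{\delta\varepsilon^2}+\cM_{\theta,n}(\varepsilon^2)\Big),\label{cI}\\
\max_i\|\thi-\tsi\|_2&\le R&&\text{if } n\ge\frac{Cp^4}{\varepsilon^4}\Big(p\log\frac{np^2}{\delta\varepsilon^2}+\cM_{\theta,n}\Big(\frac{\varepsilon^2}{p}\Big)+p\cM_\theta(R^2)\Big).\label{cII}
\end{align}
\end{claim}

The original proof takes a union bound over a cover of $\Lambda_\theta^n$ of radius $\varepsilon''=n\varepsilon^2/C$, whose logarithmic size is $\bM(\varepsilon^2/C)$. It then uses $\cC(\Lambda_\theta^n,\varepsilon'')=\cC(\Lambda_\theta,\varepsilon'')^n$ (their Appendix~B, ``Bounding $n$''). But $\ell_1$ radii add across the factors, so a product of covers gives only
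\begin{equation}\label{prod}
\bM(\eta)\le n\cM_\theta(\eta).
\end{equation}
The difference matters. We have $\cM_{\theta,n}(\eta)=0$ once $n\eta\ge2\alpha p$, so \eqref{cI} asserts that $\Th$ is consistent for fixed $p$ and every $\Lambda_\theta$.

\begin{example}[Inconsistency on uniform data]\label{ex}
Let $x_{\max}=\alpha=\beta=1$, $\Lambda_\Theta=\Lambda_\Theta^{\mathrm{all}}$, and $\Lambda_\theta=[-1,1]^k\times\{0\}^{p-k}$ with $1\le k\le p$. Let all true parameters vanish. The data are then uniform, and $\lambda_{\min}=4/45$. For any $\Theta$, the best fields are $\theta_t^{(i)}=\operatorname{sign}(x_t^{(i)})$ for $t\le k$. As $n\to\infty$, the resulting objective converges almost surely, uniformly in $\Theta$, to
\[
\E\sum_t\exp\big(-1_{\{t\le k\}}|x_t|-h_t(0,\Theta;x)\big).
\]
This function is strictly convex, and it is unchanged when a row and the matching column of $\Theta$ change sign. Its minimizer is therefore diagonal. The last $p-k$ diagonal entries are zero, and the first $k$ equal the minimizer $b_0$ of $b\mapsto\int_0^1e^{-y-b(y^2-1/3)}dy$ on $[-1,1]$. The derivative of this integral at $b=0$ is $(14/e-5)/3>0$, so $b_0\ne0$. Thus $\|\Th-\Ts\|_{2,\infty}\to|b_0|>0$, contradicting \eqref{cI}.
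\end{example}

\section{Main results}\label{sec:main}
We first state the upper bounds, none of which needs the eigenvalue assumption, and then the obstructions to Claim~\ref{claim}.

\subsection{Guarantee on the parameter estimates}
\begin{theorem}[Population-level and unit-level errors]\label{thm}
Suppose Assumption~\ref{ass} holds, and fix $\eta>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.

\smallskip\noindent\textup{Part I.} The pooled estimate satisfies
\[
\fro{\Th-\Ts}^2\le C\Big(\eta+\frac{p^2\log(2+p/\eta)+\bM(\eta)+\log(1/\delta)}{n}\Big).
\]
\textup{Part II.} Simultaneously for all matrices $\Tt$ with $\|\Tt\|_\infty\le\beta$, all $i\in[n]$, and all fits $\tti$ given $\Tt$,
\[
\|\tti-\tsi\|_2\le C\sqrt{\eta+\cM_\theta(\eta)+\log(n/\delta)}+C\min\{\|\xi\|_2,\ \gamma\|\xi\|_\infty\},
\]
where $\xi_t=\|\Tt_t-\Ts_t\|_1$. In particular, this applies to $\Tt=\Th$ and $\tti=\thi$.
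\end{theorem}

\begin{corollary}[The original theorem with its covering number corrected]\label{cor1}
Suppose Assumption~\ref{ass} holds. For $\varepsilon>0$ and $\delta\in(0,1)$, let
\[
N(\varepsilon)=\frac{C}{\varepsilon^2}\Big(p^2\log\Big(2+\frac{p}{\varepsilon^2}\Big)+\log\frac2\delta+\bM\Big(\frac{\varepsilon^2}{C}\Big)\Big).
\]
With probability at least $1-\delta$,
\begin{align*}
\|\Th-\Ts\|_{2,\infty}\le\fro{\Th-\Ts}&\le\varepsilon&&\text{if } n\ge N(\varepsilon),\\
\max_i\|\thi-\tsi\|_2&\le R&&\text{if } n\ge N(\varepsilon/\sqrt p).
\end{align*}
In particular, Claim~\ref{claim} is true once $\cM_{\theta,n}(\cdot)$ is replaced by $\bM(\cdot/C)$.
\end{corollary}

The corrected condition is restrictive. Suppose two points of $\Lambda_\theta$ are $4\eta$ apart in $\ell_1$. By Hoeffding's inequality, a ball of radius $n\eta$ contains at most a fraction $e^{-n/8}$ of the sequences formed from these points, so $\bM(\eta)\ge n/8$. For small $\varepsilon$, Corollary~\ref{cor1} therefore concerns nearly identical units. The next corollary places no restriction on $\Lambda_\theta$.

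\begin{corollary}[Heterogeneous units]\label{cor2}
Suppose Assumption~\ref{ass} holds and $n\ge p^2\log(2p)+\log(1/\delta)$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] $\fro{\Th-\Ts}^2\le C(1+\cM_\theta(1))$. Hence $\|\Th_t-\Ts_t\|_2\le\varepsilon$ for all but $C(1+\cM_\theta(1))/\varepsilon^2$ rows.
\item[(b)] Suppose each row of $\Ts$ has at most $d\ge1$ nonzero entries. Form $\Tt$ by keeping the $d$ entries of largest magnitude in each row of $\Th$. Then all fits given $\Tt$ satisfy
\[
\max_i\|\tti-\tsi\|_2^2\le C\big(d+d\cM_\theta(1)+\log(n/\delta)\big).
\]
\end{enumerate}
If $d\le\beta/\alpha$, these fits satisfy \eqref{cII} as printed. If moreover the degree bound is imposed on $\Lambda_\Theta$, then $\Tt=\Th$, and the pooled estimate itself satisfies \eqref{cII} as printed.
\end{corollary}

The condition $d\le\beta/\alpha$ is the one that \citet{SDSW} adopt in their Section~6.1 and Appendix~B.2. For $s$-sparse combinations of $k$ known vectors, a volume comparison gives $\cM_\theta(1)\le s\log(k(1+2\alpha p))$. Part~(b) then bounds the mean squared error of every unit by $C(s\log(kp)+\log(n/\delta))/p$.

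\paragraph{Sharpness}
By \eqref{prod}, Part~I bounds the squared Frobenius error by $C\inf_\eta(\eta+\cM_\theta(\eta))$ as $n\to\infty$. In Example~\ref{ex} this is at most $Ck$, while the squared error tends to $b_0^2k$. The limiting bound thus has the right order there.

\subsection{Obstructions to the printed guarantee}
\begin{proposition}[Both printed assertions fail]\label{neg}
Let $x_{\max}=\alpha=1$, $\Lambda_\Theta=\Lambda_\Theta^{\mathrm{all}}$, and $\Lambda_\theta=\{a\one:|a|\le1\}$. There is a numerical $\lambda_{\min}>0$ such that, whatever the constants in Claim~\ref{claim},
\begin{enumerate}
\itemsep0em
\item[(a)] for $p=\beta=2$, no estimator satisfies \eqref{cI} for all admissible models, $\varepsilon$, $\delta$, and $n$;
\item[(b)] for $\beta=10$ and all large $p$, the pooled estimator violates \eqref{cII} in some admissible model.
\end{enumerate}
\end{proposition}

This $\Lambda_\theta$ is the first example of \citet{SDSW}, with one known vector. Part~(a) shows that neither a degree bound nor a different estimator rescues \eqref{cI}. Part~(b) shows that the degree condition cannot simply be dropped from the last sentence of Corollary~\ref{cor2}.

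\section{Proof sketch for Theorem~\ref{thm}}\label{sec:sketch}
All the probability in the proof is contained in one statement about one sample. Fix $(\theta,\Theta)$ and $(\ts,\Ts)$ in $\Lambda_\theta\times\Lambda_\Theta$, and put
\[
\omega=\theta-\ts,\qquad\Omega=\Theta-\Ts,\qquad D(x)=\ell(\theta,\Theta;x)-\ell(\ts,\Ts;x).
\]

\begin{proposition}[Exponential inequality for the excess loss]\label{key}
Let $\rho=\fro{\Omega}$ if $\Omega\ne0$, and $\rho=\|\omega\|_2$ if $\Omega=0$. There are constants $C_1,C_2$ of the form $ce^{c'\beta}$ such that, for $x\sim f(\cdot\,;\ts,\Ts)$,
\[
\E\exp\big((\rho^2-C_1D)/C_2\big)\le1 .
\]
\end{proposition}

Part~I follows by multiplying this inequality over the units and taking a union bound over a cover. Part~II follows from the case $\Omega=0$, a union bound, and a deterministic comparison of $\Tt$ with $\Ts$.

To prove the proposition, we construct a vector field $V$ for which $D+\operatorname{div}(fV)/f$ is at least a constant multiple of a sum of squares $Q$. Substituting $x\mapsto x+\kappa V(x)$ in $\int f=1$ controls the divergence term at a cost of order $\kappa^2$, whereas $Q$ yields a gain of order $\kappa$. The gain wins when $\kappa$ is a small constant. Strong interactions only force a smaller $\kappa$, which is why weak dependence is never needed.

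\section{Discussion}\label{sec:disc}
For heterogeneous units, the pooled estimate of $\Ts$ can have a bias that does not vanish with $n$. The bias is controlled in Frobenius norm by the entropy of $\Lambda_\theta$, and for bounded degree it costs the unit-level estimates only a constant factor. The outcome guarantee of \citet[Theorem~2]{SDSW} is derived from Claim~\ref{claim} and needs to be revisited; we do not do so here. Our change of variables uses continuous coordinates, which is the setting of their theorem. We make no claim about the discrete extension outlined in their Section~5.3.

\appendix

\section{Proof of Theorem~\ref{thm} and its corollaries}\label{app:thm}
We take Proposition~\ref{key} as given here and prove it in Appendix~\ref{app:key}. When $\|\theta\|_\infty\le\alpha$ and $\|\Theta\|_\infty\le\beta$, we have $|h_t|\le x_{\max}(\alpha+2\beta x_{\max})$. For such parameters,
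\begin{equation}\label{lip}
1/C\le e^{-h_t}\le C,\qquad
\big|e^{-h_t(\theta,\Theta;x)}-e^{-h_t(\theta',\Theta';x)}\big|\le C\big(|\theta_t-\theta'_t|+\|\Theta_t-\Theta'_t\|_1\big).
\end{equation}
The functions $\|\theta-\tsi\|_2^2$ and $\fro{\Theta-\Ts}^2$ are also $C$-Lipschitz in $\ell_1$, because all entries are bounded.

\subsection{Part I: The population-level parameter}
Let $\cU$ be the product of a smallest $n\eta$-cover of $\Lambda_\theta^n$ and a smallest $\eta$-cover of $\Lambda_\Theta$. Since $\Lambda_\Theta$ lies in an $\ell_1$ ball of radius $\beta p$, a volume comparison gives
\[
\log|\cU|\le\bM(\eta)+p^2\log(1+2\beta p/\eta).
\]
Let $\cL^\star$ be the loss at the true parameters. At each point of $\cU$, independence and Proposition~\ref{key} give
\[
\E\exp\Big(\frac{n}{C_2}\big[\fro{\Theta-\Ts}^2-C_1(\cL-\cL^\star)\big]\Big)\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ the bracket is at most $C_2\log(|\cU|/\delta)/n$ throughout $\cU$. By the Lipschitz bounds, it is then at most $C_2\log(|\cU|/\delta)/n+C\eta$ throughout $\Lambda_\theta^n\times\Lambda_\Theta$. At the estimate we have $\cL\le\cL^\star$, which proves Part~I.\qed

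\subsection{Part II: The unit-level parameters}
Put $D_i(\theta,\Theta)=\ell(\theta,\Theta;x^{(i)})-\ell(\tsi,\Theta;x^{(i)})$. Apply Proposition~\ref{key} with $\Omega=0$ to each unit and each point of a smallest $\eta$-cover of $\Lambda_\theta$. As in Part~I, with probability at least $1-\delta$, for all $i\in[n]$ and $\theta\in\Lambda_\theta$,
\begin{equation}\label{unit}
\|\theta-\tsi\|_2^2\le C_1D_i(\theta,\Ts)+C\big(\eta+\cM_\theta(\eta)+\log(n/\delta)\big).
\end{equation}
Take $\theta=\tti$ and $\omega=\tti-\tsi$. We have $D_i(\tti,\Tt)\le0$ and
\[
D_i(\tti,\Theta)=\sum_te^{-h_t(\tsi,\Theta;x^{(i)})}\big(e^{-\omega_tx_t^{(i)}}-1\big).
\]
Comparing $\Theta=\Ts$ with $\Theta=\Tt$ by \eqref{lip} gives
\[
D_i(\tti,\Ts)\le C\sum_t\xi_t|\omega_t|\le C\|\omega\|_2\min\{\|\xi\|_2,\gamma\|\xi\|_\infty\}.
\]
Insert this in \eqref{unit} and solve the quadratic inequality for $\|\omega\|_2$.\qed

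\subsection{Proof of Corollaries~\ref{cor1} and~\ref{cor2}}
We use both parts of Theorem~\ref{thm} with $\delta/2$ in place of $\delta$, and write $C_0$ for its constant.

For Corollary~\ref{cor1}, take $\eta=\varepsilon^2/C$ in Part~I, where $C$ is the constant in $N$. If $n\ge N(\varepsilon)$ and $C$ is large enough, then
\[
\fro{\Th-\Ts}^2\le C_0(2+2\log C)\,\varepsilon^2/C\le\varepsilon^2/(2C_0)^2 .
\]
If $n\ge N(\varepsilon/\sqrt p)$, use this with $\varepsilon/\sqrt p$ instead, so that $\|\xi\|_\infty\le\varepsilon/(2C_0)$ for $\Tt=\Th$. Part~II with $\eta=1$ then bounds each unit's error by $C_0\sqrt{1+\cM_\theta(1)+\log(2n/\delta)}+\varepsilon\gamma/2\le R$.

For Corollary~\ref{cor2}, take $\eta=1$. Part~I and \eqref{prod} give (a). The row $\Tt_t$ is a nearest $d$-sparse vector to $\Th_t$, so $\|\Tt_t-\Ts_t\|_2\le2\|\Th_t-\Ts_t\|_2$. Since $\Tt_t-\Ts_t$ is $2d$-sparse, $\|\xi\|_2^2\le8d\,\fro{\Th-\Ts}^2$. Part~II now gives (b).

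It remains to compare sample sizes. Assertion \eqref{cI} is trivial for $\varepsilon\ge2\beta$. Assertion \eqref{cII} is trivial for $\varepsilon\ge2\alpha$, because any difference $\omega$ of two fields satisfies $\|\omega\|_2^2\le2\alpha\|\omega\|_1\le2\alpha\gamma\|\omega\|_2$. For smaller $\varepsilon$ and large enough constants, the corrected conditions in \eqref{cI} and \eqref{cII} imply $n\ge N(\varepsilon)$ and $n\ge N(\varepsilon/\sqrt p)$, respectively. Likewise, the printed condition in \eqref{cII} implies the sample size of Corollary~\ref{cor2}.\qed

\section{Proof of Proposition~\ref{key}: Exponential inequality}\label{app:key}
The substitution $(x,\theta,\Theta)\mapsto(x/x_{\max},\,x_{\max}\theta,\,x_{\max}^2\Theta)$ preserves the loss and changes $\alpha,\beta,\rho$ by powers of $x_{\max}$. So assume $x_{\max}=1$. Write $f=f(\cdot\,;\ts,\Ts)$ and $w_t=e^{-h_t(\ts,\Ts;x)}$. Then
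\begin{equation}\label{screen}
1/C\le w_t\le C,\qquad\text{and}\qquad fw_t\ \text{does not depend on }x_t .
\end{equation}
Also $\partial_vw_t=-w_tB_{tv}$, where $B_{tv}=2\Ts_{tv}x_t$ for $v\ne t$ and $B_{tt}=\ts_t+2(\Ts x)_t$. Every row and column of $B$ has $\ell_1$ norm at most $\alpha+4\beta$, so $\op{B}\le C$.

For a smooth $V:[-1,1]^p\to\R^p$ with Jacobian $J$, put
\[
\cA V=\operatorname{div}(fV)/f=\tr J+V^\top\nabla\log f .
\]
We need two lemmas, proved at the end of this appendix. Their only requirements on the parameters are $\|\ts\|_\infty\le\alpha$, symmetry of $\Ts$, and $\|\Ts\|_\infty\le\beta$.

\begin{lemma}[Change of variables]\label{cov}
Suppose $V_t=0$ whenever $|x_t|=1$, and $\op{J}\le1/2$ everywhere. Then
\[
\E\exp\big(\cA V-\beta\|V\|_2^2-\fro{J}^2\big)\le1 .
\]
\end{lemma}

\begin{lemma}[Variance lower bound]\label{var}
For every $a\in\R^p$, $\Var(a^\top x)\ge\|a\|_2^2/C$.
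\end{lemma}

Let $A$ be $2\Omega$ with its diagonal set to zero, so that $\op{A}\le\|A\|_\infty\le4\beta$ and $\fro{A}\le2\rho$. Put
\[
u=\omega+Ax,\qquad Q=\|u\|_2^2+\sum_t\Omega_{tt}^2,\qquad g(a,b,y)=e^{-ay-b(y^2-1/3)}.
\]
Then $u_t$ does not depend on $x_t$, $|u_t|+|\Omega_{tt}|\le2\alpha+4\beta$, and $D=\sum_tw_t\,(g(u_t,\Omega_{tt},x_t)-1)$.

\paragraph{The vector field}
Define
\[
\bar g(a,b)=\frac12\int_{-1}^1g(a,b,y)\,dy,\qquad
\Psi(a,b,y)=\int_{-1}^y\big(\bar g(a,b)-g(a,b,y')\big)\,dy',
\]
and let $V_t=w_t\Psi(u_t,\Omega_{tt},x_t)$. Then $V_t=0$ when $|x_t|=1$. By \eqref{screen},
\[
\partial_t(fV_t)=fw_t\,\big(\bar g(u_t,\Omega_{tt})-g(u_t,\Omega_{tt},x_t)\big).
\]
Summing over $t$ gives
\begin{equation}\label{drift}
D+\cA V=\sum_tw_t\big(\bar g(u_t,\Omega_{tt})-1\big)\ge Q/C .
\end{equation}
For the inequality, use $e^{-z}\ge1-z+z^2/C$ on $|z|\le2\alpha+4\beta$. For uniform $y$, the variable $z=ay+b(y^2-1/3)$ has mean zero and second moment $a^2/3+4b^2/45$.

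On the region $|a|+|b|\le2\alpha+4\beta$, $|y|\le1$, the functions $\Psi$ and $\partial_y\Psi$ vanish at $a=b=0$, and their derivatives in $a$ and $b$ are bounded by $C$. Hence $|\Psi|+|\partial_y\Psi|\le C(|a|+|b|)$ and $|\partial_a\Psi|\le C$. The Jacobian of $V$ is
\[
J=\diag(w)\big[\diag(\partial_y\Psi)+\diag(\partial_a\Psi)A-\diag(\Psi)B\big],
\]
where the $t$-th diagonal entries are evaluated at $(u_t,\Omega_{tt},x_t)$. Bounding the three terms separately yields
\begin{equation}\label{size}
\op{J}\le C,\qquad\beta\|V\|_2^2+\fro{J}^2\le C(Q+\rho^2).
\end{equation}

\paragraph{The lower tail of $Q$}
We claim that
\begin{equation}\label{tail}
\E e^{-\tau Q}\le e^{-\tau\rho^2/C}\qquad\text{for }0\le\tau\le1/\beta .
\end{equation}
If $\Omega=0$, then $Q=\rho^2$ and the claim is clear. Otherwise, let $\E_\tau$ denote expectation under the density proportional to $fe^{-\tau Q}$. This density is $f(\cdot\,;\ts-2\tau A\omega,\ \Ts-\tau A^2)$, whose parameters obey the bounds $17\alpha$ and $17\beta$. Lemma~\ref{var} for this density, applied to each row of $A$, gives
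\[
-\frac{d}{d\tau}\log\E e^{-\tau Q}=\E_\tau Q\ge\fro{A}^2/C+\sum_t\Omega_{tt}^2\ge\rho^2/C .
\]
Integrating in $\tau$ proves \eqref{tail}.

\paragraph{Combining the bounds}
Let $K\ge\max\{1,\beta\}$ be a common value of $C$ in \eqref{drift}--\eqref{tail}, and set $\kappa=1/(4K^3)$. Lemma~\ref{cov} applies to $\kappa V$. Together with \eqref{drift} and \eqref{size}, it gives
\[
\E\exp\big(-\kappa D+\kappa Q/K-\kappa^2K(Q+\rho^2)\big)\le1 .
\]
Note that $\kappa^2K=\kappa/(4K^2)\le\kappa/(2K)$. By the Cauchy--Schwarz inequality and \eqref{tail},
\[
\big(\E e^{-\kappa D/2}\big)^2\le\E e^{-\kappa D+\kappa Q/(2K)}\cdot\E e^{-\kappa Q/(2K)}
\le e^{\kappa\rho^2/(4K^2)}\,e^{-\kappa\rho^2/(2K^2)}=e^{-\kappa\rho^2/(4K^2)} .
\]
This is the proposition, with $C_1=4K^2$ and $C_2=32K^5$.\qed

\subsection{Proof of Lemma~\ref{cov}: Change of variables}
Since $V$ is $\frac12$-Lipschitz, the map $x\mapsto x+V(x)$ is injective. It sends the cube into itself, because $|V_t|\le(1-|x_t|)/2$. Hence
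\[
1\ge\int f(x+V)\det(I+J)\,dx=\E\Big[\frac{f(x+V)}{f(x)}\det(I+J)\Big].
\]
As $\log f$ is quadratic,
\[
\log\frac{f(x+V)}{f(x)}=V^\top\nabla\log f+V^\top\Ts V\ge V^\top\nabla\log f-\beta\|V\|_2^2 .
\]
For $j\ge2$ we have $|\tr J^j|\le\fro{J}^2\op{J}^{j-2}\le2^{2-j}\fro{J}^2$, so
\[
\log\det(I+J)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j}\tr J^j\ge\tr J-\fro{J}^2 .
\]
The three displays prove the lemma.\qed

\subsection{Proof of Lemma~\ref{var}: Variance lower bound}
This is the Cram\'er--Rao argument, with $S=\sum_ta_tw_tx_t$ in place of the score. By \eqref{screen} and integration by parts in $x_t$, every smooth $\varphi$ satisfies
\[
\E[S\varphi]=\frac12\sum_ta_t\,\E\big[w_t(1-x_t^2)\,\partial_t\varphi\big].
\]
Since $\partial_vS=a_vw_v-\sum_ta_tw_tx_tB_{tv}$, we have $\|\nabla S\|_2\le C\|a\|_2$. Taking $\varphi=S$ thus gives $\E S^2\le C\|a\|_2^2$. Taking $\varphi=a^\top(x-\E x)$ and using \eqref{screen} again gives $\E[S\varphi]=\frac13\sum_ta_t^2\,\E w_t\ge\|a\|_2^2/C$. Therefore $\Var(a^\top x)\ge(\E[S\varphi])^2/\E S^2\ge\|a\|_2^2/C$ for $a\ne0$.\qed

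\section{Proof of Proposition~\ref{neg}: Both printed assertions fail}\label{app:neg}
Nothing in this appendix is used for the positive results.

\subsection{Part (a): The population-level assertion}
Let $0<\sigma\le1/8$ and $y=x_1+x_2$. In the first model, all fields vanish and $\Ts=\sigma\one\one^\top$, so $x$ has density $f_0\propto e^{\sigma y^2}$. In the second, an unobserved covariate $z\in[-1,1]$ and $x$ have joint density proportional to $\exp(-z^2/(4\sigma)+zy)$, so the field is $z\one$ and $\Ts=0$. Both are joint exponential families of the form in \citet[Section~3.2]{SDSW}. In both, the density of $x$ given the field is at least $e^{-4}$ times the uniform density. The eigenvalue assumption therefore holds with $\lambda_{\min}=4e^{-4}/45$.

Completing the square in $z$ shows that the marginal density of $x$ in the second model is proportional to
\[
f_0(x)\ \mathbb P\big(|2\sigma y+\sqrt{2\sigma}\,Z|\le1\big),\qquad Z\sim\mathcal N(0,1).
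\]
Since $|2\sigma y|\le1/2$, the probability lies in $[1-\zeta,1]$, where $\zeta=2e^{-1/(16\sigma)}$. The marginal density is thus at least $(1-\zeta)f_0$, and the two laws of $n$ samples are within $n\zeta$ in total variation.

Take $\varepsilon=\sigma/2$, $\delta=1/4$, and $n=\lceil\sigma^{-5}\rceil$. For small $\sigma$, we have $\cM_{\theta,n}(\varepsilon^2)=0$ and the condition in \eqref{cI} holds. The two matrices are $\sqrt2\,\sigma>2\varepsilon$ apart. An estimator satisfying \eqref{cI} in both models would therefore force $n\zeta\ge1/2$. But $n\zeta\to0$ as $\sigma\to0$.\qed

\subsection{Part (b): The unit-level assertion}
Let $W=(\one\one^\top-I)/p$ and $m=\one^\top x/p$. Take $\Ts=8W$ and let all true fields vanish. Throughout, $p$ is large and $C$ is numerical.

\paragraph{Two properties of the model}
The conditional density of $x_t$ given $x_{-t}$ is at least $1/C$, and $\E x=0$ by symmetry. So for $a_0,b\in\R$ and $a\in\R^{p-1}$,
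\[
\E\big[(a_0+2a^\top x_{-t})x_t+b(x_t^2-\tfrac13)\big]^2\ge\big(a_0^2+4\Var(a^\top x_{-t})+b^2\big)/C .
\]
By Lemma~\ref{var}, the eigenvalue assumption holds with a numerical $\lambda_{\min}$.

Next, $H=x^\top\Ts x$ lies in $[8pm^2-8,\,8pm^2]$. Relative entropy with respect to the uniform law is nonnegative, so $\E H\ge\log\E_{\mathrm{unif}}e^H$. Restricting the last expectation to $[\frac12,1]^p$ gives $8p\,\E m^2\ge(2-\log4)p-8$. Hence $\E m^2\ge1/20$.

\paragraph{Small fields are not optimal}
For $r\in[0,1]$, define
\[
\phi_r(\Theta;x)=\min_{|a|\le r}\ell(a\one,\Theta;x),\qquad F_r(\Theta)=\E\phi_r(\Theta;x).
\]
The function $F_r$ is convex and invariant under permutations of the coordinates. It therefore has a minimizer over $\Lambda_\Theta$ of the form $\Theta^{(r)}=bW+\tau I$. By \eqref{lip}, $F_0-Crp\le F_r\le F_0$, so $F_0(\Theta^{(r)})-F_0(\Ts)\le Crp$.

For a lower bound on this difference, take expectations in \eqref{drift}; the divergence theorem gives $\E\cA V=0$. Since $\|Wx\|_2^2\ge(p-2)m^2$,
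\[
F_0(\Theta^{(r)})-F_0(\Ts)\ge\big(4(b-8)^2\,\E\|Wx\|_2^2+p\tau^2\big)/C\ge p\big((b-8)^2+\tau^2\big)/C .
\]
We may thus fix a numerical $r\in(0,\frac12]$ for which $|b-8|+|\tau|\le\frac12$. Now
\[
h_t(a\one,bW+\tau I;x)=\big(a+2b(m-x_t/p)\big)x_t+\tau(x_t^2-\tfrac13).
\]
Replacing $(a,b,\tau)$ by $(a+\frac m2,\ b-\frac14,\ \tau-\frac1{2p})$ increases every $h_t$ by exactly $1/(6p)$. The new matrix lies in $\Lambda_\Theta$, and the new field lies in $\Lambda_\theta$ if $|a|\le r$. Since $F_r\ge p/C$,
\begin{equation}\label{gap}
\min F_1\le e^{-1/(6p)}\min F_r\le\min F_r-1/C .
\end{equation}

\paragraph{Passing to the sample}
Let $n=p^7$. The functions $\phi_r$ and $\phi_1$ take values in $[0,Cp]$ and are $C$-Lipschitz in $\Theta$ for the $\ell_1$ norm. At a fixed $\Theta$, Hoeffding's inequality puts each sample average within $1/p$ of its mean, except with probability $2e^{-p^3/C}$. The set $\Lambda_\Theta$ has a $(1/p)$-cover of size $e^{Cp^2\log p}$. So with probability tending to one, both averages are uniformly within $C/p$ of their means.

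On that event, \eqref{gap} shows that no minimizer of $\cL$ has all its fields in $\{a\one:|a|\le r\}$. That is,
\[
\max_i\|\thi-\tsi\|_2>r\sqrt p .
\]
Take $\varepsilon=r$ and $\delta=1/2$ in Claim~\ref{claim}. Here $\gamma=\sqrt p$ and $\cM_\theta(1/C)=O(\log p)$, so $R=r\sqrt p$ for large $p$. Also $\cM_{\theta,n}(\varepsilon^2/p)=0$ and $\cM_\theta(R^2)=O(1)$, so \eqref{cII} asks for only $O(p^5\log p)$ samples. Its condition holds, and its conclusion fails with probability tending to one.\qed

\end{document}
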